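# A Short Proof of the Infinite Flow Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract—** The Infinite Flow Theorem of Touri and Nedić concerns independent random stochastic matrices with the weak feedback property and a positive common steady state in expectation. It says that ergodicity and infinite flow, of either the model or its expectation, are all equivalent. We give a short self-contained proof under the original hypotheses. The idea is to replace the quadratic Lyapunov function by Gini's mean difference. The expected decrease of this function controls the expected distance traveled by the state. Trajectories therefore have finite length almost surely, and it only remains to identify their limits. The proof needs no sorting of coordinates, no partition of time into blocks, no three-series theorem, and no passage from weak to strong ergodicity.

**Index Terms—** Ergodicity, infinite flow, random stochastic matrices, consensus, Gini mean difference.

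## I. INTRODUCTION

Agents that repeatedly average their values cannot reach agreement from every starting time and state if two complementary groups exchange only a finite total weight. Touri and Nedić [1], [2] showed that this is the only obstruction for independent random models with weak feedback and a positive common steady state in expectation. This paper gives a simpler proof of their theorem.

The argument in [1] starts from a quadratic Lyapunov function, analyzed in [2], which yields
$$\sum_k\sum_{i,j}W_{ij}(k)\,(x_i(k)-x_j(k))^2<\infty\quad\text{almost surely.}$$
This does not immediately give convergence, so a second argument is needed. The coordinates are sorted to find a large gap, and the gap is shown to persist until a certain amount of flow has crossed it. The construction is then repeated over infinitely many time blocks. Kolmogorov's three-series theorem and the equivalence of weak and strong ergodicity [5] complete the proof. The later extension to adapted models [4] keeps the gap argument. For deterministic chains, Bolouki and Malhamé [6] give another proof, which rests on Sonin's decomposition-separation theorem.

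We prove directly that the series converges with $|x_i(k)-x_j(k)|$ in place of the square. This stronger estimate takes only the triangle inequality and Jensen's inequality. Since the new series dominates the length of the trajectory, the second argument is no longer needed.

The closest precedent is due to Hendrickx and Tsitsiklis [7, Theorem 1(b)]. For cut-balanced systems in continuous time, they prove the analogous first-power estimate using weighted sums of sorted coordinates. They then identify limits as we do in Section V. Related methods have been applied in discrete time under other hypotheses [8], [9], and Chazelle's $s$-energy [10] measures similar sums for bidirectional systems. Our Lyapunov function is Gini's classical mean difference, whose normalized form has served as a Lyapunov function in mean-field models of wealth exchange and averaging [11], [12]. The step that we believe to be new is the observation that the diagonal terms missing from this function supply the expression in the weak feedback condition (Lemma 2(b)).

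Section II fixes the terminology, and Section III treats the necessary conditions. Section IV contains the main estimate, from which Section V deduces sufficiency. The theorem is assembled in Section VI. Section VII records three by-products that are not needed for its proof.

**Notation and Basic Terminology.** Indices range over $[m]=\{1,\dots,m\}$, and $\sum_{i,j}$ runs over all ordered pairs. The standard basis of $\mathbb R^m$ is $e_1,\dots,e_m$, and $e=\sum_i e_i$. A *stochastic vector* $p$ has nonnegative entries with sum one, and $p_{\min}$ is its least entry. A *stochastic matrix* is an $m\times m$ matrix whose rows are such vectors. The $i$th column of $A$ is $A^i$. A set $S\subseteq[m]$ is *nontrivial* if neither $S$ nor its complement $\bar S$ is empty. The flow across $S$ is
$$A_S=\sum_{i\in S,\,j\in\bar S}(A_{ij}+A_{ji}).$$
We abbreviate "almost surely" to *a.s.*

## II. PROBLEM FORMULATION AND TERMINOLOGY

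A *chain* is a sequence $\{A(k)\}_{k\ge0}$ of stochastic matrices. It is *ergodic* if, for each $t\ge0$, the product $A(k)\cdots A(t)$ tends as $k\to\infty$ to a matrix of the form $ec_t^T$. It has the *infinite flow property* if $\sum_k A_S(k)$ diverges for every nontrivial $S$.

A *random model* $\{W(k)\}$ is a sequence of random stochastic matrices on one probability space. It is said to have either of these properties when almost all of its realizations do. It is *independent* if the matrices $W(k)$ are independent; their distributions may differ. Its *expected model* is the chain $\{\mathsf E[W(k)]\}$.

A *trajectory* is a solution of
$$x(k+1)=W(k)x(k),\qquad k\ge t,\tag{1}$$
with a deterministic starting time $t\ge0$ and a deterministic starting point $x(t)\in\mathbb R^m$. Stochastic matrices do not increase $\|\cdot\|_\infty$, so each trajectory is bounded by a constant.

The choice $x(t)=e_\ell$ produces the $\ell$th column of $W(k)\cdots W(t)$, and there are countably many pairs $(t,\ell)$. Hence a model is ergodic if and only if every trajectory converges a.s. to a (random) multiple of $e$.

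## III. NECESSARY CONDITIONS FOR ERGODICITY

Both results of this section are in [1], and we prove them for completeness. The first proof specializes the perturbation estimate of [3, Lemma 1]. The second is the usual one.

**Theorem 1:** Every ergodic chain $\{A(k)\}$ has the infinite flow property.

*Proof:* Suppose that the total flow across a nontrivial set $S$ is finite. Choose $t$ with $\varepsilon=\sum_{k\ge t}A_S(k)<\frac12$, and start a trajectory at time $t$ from the indicator vector $u$ of $S$. Up to sign, the $i$th entry of $A(k)u-u$ is the weight that row $i$ places on the side of the cut not containing $i$. Thus $\|A(k)u-u\|_\infty\le A_S(k)$. From
$$x(k+1)-u=A(k)\big(x(k)-u\big)+\big(A(k)u-u\big)$$
we get $\|x(k+1)-u\|_\infty\le\|x(k)-u\|_\infty+A_S(k)$. The trajectory therefore stays within distance $\varepsilon$ of $u$. Every multiple of $e$ is at distance at least $\frac12$ from $u$, so the chain is not ergodic. ■

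**Lemma 1:** If an independent model is ergodic, then so is its expected model.

*Proof:* By independence and bounded convergence,
$$\mathsf E[W(k)]\cdots\mathsf E[W(t)]=\mathsf E[W(k)\cdots W(t)]\longrightarrow e\,\mathsf E[c_t]^T.\qquad ■$$

## IV. THE MEAN DIFFERENCE UNDER FEEDBACK AND A STEADY STATE

We use the two hypotheses of [1] without change.

**Definition 1:** A model has the *weak feedback property*, with constant $\gamma>0$, if
$$\mathsf E\big[(W^i(k))^TW^j(k)\big]\ge\gamma\,\mathsf E\big[W_{ij}(k)+W_{ji}(k)\big]\quad\text{whenever } k\ge0,\ i\ne j.\tag{2}$$

**Definition 2:** A stochastic vector $\pi$ is a *common steady state in expectation* if $\mathsf E[W^T(k)\pi]=\pi$ for all $k\ge0$. We write $\pi>0$ when $\pi_{\min}>0$.

For a stochastic vector $p$ and $x\in\mathbb R^m$, *Gini's mean difference* is
$$G(p,x)=\sum_{i,j}p_ip_j\,|x_i-x_j|.$$
We need two deterministic facts about it, the first of which is classical.

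**Lemma 2:** Let $x\in\mathbb R^m$.

(a) The function $p\mapsto G(p,x)$ is concave on the set of stochastic vectors.

(b) For every stochastic vector $p$ and stochastic matrix $A$,
$$G(p,Ax)\le G(A^Tp,x)-p_{\min}^2\sum_{i,j}(A^i)^TA^j\,|x_i-x_j|.$$

*Proof:* (a) The distance $|x_i-x_j|$ is the length of the set of $s\in\mathbb R$ for which exactly one of $x_i,x_j$ is at most $s$. Hence
$$G(p,x)=2\int_{\mathbb R}F(s)\big(1-F(s)\big)\,ds,\qquad\text{where } F(s)=\sum_{i:\,x_i\le s}p_i.$$
Each $F(s)$ is linear in $p$, and $z\mapsto z(1-z)$ is concave.

(b) Let $D_{qr}=\sum_{i,j}A_{qi}A_{rj}|x_i-x_j|$. Since the rows of $A$ sum to one,
$$\big|[Ax]_q-[Ax]_r\big|=\Big|\sum_{i,j}A_{qi}A_{rj}(x_i-x_j)\Big|\le D_{qr}.$$
The left side vanishes for $q=r$, so we use this bound only for $q\neq r$:
$$G(p,Ax)\le\sum_{q,r}p_qp_rD_{qr}-\sum_qp_q^2D_{qq}.$$
The first sum equals $G(A^Tp,x)$. The second is at least $p_{\min}^2\sum_qD_{qq}$, and $\sum_qD_{qq}=\sum_{i,j}(A^i)^TA^j|x_i-x_j|$. ■

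Taking expectations gives the main estimate.

**Theorem 2:** Consider an independent model with weak feedback constant $\gamma>0$ and a common steady state $\pi>0$ in expectation. For a trajectory (1), let
$$\Delta_k=\sum_{i,j}\mathsf E[W_{ij}(k)]\;\mathsf E|x_i(k)-x_j(k)|.$$
Then
$$\sum_{k\ge t}\Delta_k\le\frac{G(\pi,x(t))}{2\gamma\pi_{\min}^2}.$$

*Proof:* Fix $x\in\mathbb R^m$, and take expectations in Lemma 2(b) with $p=\pi$ and $A=W(k)$. By Lemma 2(a) and Jensen's inequality, the first term on the right satisfies
$$\mathsf E\big[G(W^T(k)\pi,x)\big]\le G\big(\mathsf E[W^T(k)\pi],x\big)=G(\pi,x).$$
In the second term the summands with $i=j$ vanish, and (2) applies to the others. Therefore
$$\mathsf E\big[G(\pi,W(k)x)\big]\le G(\pi,x)-2\gamma\pi_{\min}^2\sum_{i,j}\mathsf E[W_{ij}(k)]\,|x_i-x_j|.$$
Since $x(k)$ is independent of $W(k)$, integrating over the distribution of $x(k)$ gives
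$$2\gamma\pi_{\min}^2\,\Delta_k\le\mathsf E\big[G(\pi,x(k))\big]-\mathsf E\big[G(\pi,x(k+1))\big].$$
Sum over $k\ge t$ and use $G\ge0$. ■

## V. SUFFICIENCY OF INFINITE FLOW

**Theorem 3:** Under the assumptions of Theorem 2, every trajectory converges a.s. If, in addition, the expected model has the infinite flow property, then the model is ergodic.

*Proof:* We have $x_i(k+1)-x_i(k)=\sum_jW_{ij}(k)(x_j(k)-x_i(k))$, so
$$\|x(k+1)-x(k)\|_1\le\sum_{i,j}W_{ij}(k)\,|x_i(k)-x_j(k)|.\tag{3}$$
By independence, the right side has expectation $\Delta_k$. By Theorem 2 and monotone convergence, $\sum_k\|x(k+1)-x(k)\|_1$ has finite expectation. Thus $x(k)$ converges a.s. to a random vector $y$.

Now let the expected model have the infinite flow property. Consider the deterministic set
$$S=\{i\in[m] : y_i=y_1\text{ a.s.}\},$$
and suppose that $S\ne[m]$. Then $S$ is nontrivial. For $i\in S$ and $j\in\bar S$, bounded convergence gives
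$$\mathsf E|x_i(k)-x_j(k)|\longrightarrow\mathsf E|y_i-y_j|>0.$$
Hence there is $\delta>0$ with $\Delta_k\ge\delta\,\mathsf E[W_S(k)]$ for all large $k$. This forces $\sum_k\Delta_k=\infty$, contrary to Theorem 2. So $y=y_1e$ a.s. As the trajectory was arbitrary, the model is ergodic. ■

## VI. NECESSARY AND SUFFICIENT CONDITION FOR ERGODICITY

We now obtain Theorem 4 of [1] in full.

**Theorem 4 (Infinite Flow Theorem):** Suppose that $\{W(k)\}$ is independent, has the weak feedback property, and has a common steady state $\pi>0$ in expectation. Then any one of the following statements implies the other three.

- (a) $\{W(k)\}$ is ergodic.
- (b) $\{\mathsf E[W(k)]\}$ is ergodic.
- (c) $\{\mathsf E[W(k)]\}$ has the infinite flow property.
- (d) $\{W(k)\}$ has the infinite flow property.

*Proof:* Lemma 1, Theorem 1 and Theorem 3 give, in turn, (a) ⇒ (b) ⇒ (c) ⇒ (a). Theorem 1, applied to each ergodic realization, gives (a) ⇒ (d). Finally, (d) ⇒ (c) because $\sum_k\mathsf E[W_S(k)]=\mathsf E\big[\sum_kW_S(k)\big]$. ■

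## VII. IMPLICATIONS

### A. Length of Trajectories

Let $d(x)=\max_ix_i-\min_ix_i$. The integral formula in the proof of Lemma 2 shows that $G(p,x)\le d(x)/2$. Theorem 2 and (3) then give the following bound, which requires no assumption on the flow.

**Corollary 1:** Under the assumptions of Theorem 2, every trajectory satisfies
$$\mathsf E\Big[\sum_{k\ge t}\|x(k+1)-x(k)\|_1\Big]\le\frac{d(x(t))}{4\gamma\pi_{\min}^2}.$$

The number $4$ cannot be replaced by a larger absolute constant. To see this, take $a\in(\frac12,1)$, $x(0)=e_1$, and
$$W(k)=\begin{bmatrix}1-a&a\\a&1-a\end{bmatrix}\quad\text{for all }k,$$
with $\pi=\frac12e$ and $\gamma=1-a$. The length is $\sum_{k\ge0}2a(2a-1)^k=a/(1-a)$ and the bound is $1/(1-a)$. Their ratio tends to one as $a\to1$.

### B. Adapted Models

Lemma 2 is deterministic, so the weight vector may be random and may vary with time. This gives a short proof of the more general result [4, Theorem 4]. The *infinite flow graph* of a realization has vertex set $[m]$ and joins $i\ne j$ when $\sum_k(W_{ij}(k)+W_{ji}(k))=\infty$.

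**Theorem 5 (Touri and Nedić [4]):** Let $\{\mathcal F_k\}$ be a filtration such that each $W(k)$ is $\mathcal F_{k+1}$-measurable. Suppose that, for some $\gamma>0$, inequality (2) holds with both expectations conditioned on $\mathcal F_k$. Suppose also that there are $\mathcal F_k$-measurable stochastic vectors $\pi(k)$, with all entries at least a constant $p^*>0$, such that
$$\mathsf E[W^T(k)\pi(k+1)\mid\mathcal F_k]=\pi(k)\quad\text{for all }k.$$
Then the following hold a.s. The limit $\Phi_t=\lim_kW(k)\cdots W(t)$ exists for every $t$. Rows $i$ and $j$ of $\Phi_t$ agree for all $t$ if and only if $i$ and $j$ lie in the same connected component of the infinite flow graph.

*Proof:* For a trajectory, let $V_k=G(\pi(k),x(k))$, and let $R_k$ be the right side of (3). Apply Lemma 2(b) with $p=\pi(k+1)$, $A=W(k)$ and $x=x(k)$. Since $x(k)$ is $\mathcal F_k$-measurable, the conditional forms of Jensen's inequality and of (2) give
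$$\mathsf E[V_{k+1}\mid\mathcal F_k]\le V_k-2\gamma(p^*)^2\,\mathsf E[R_k\mid\mathcal F_k].$$
Taking expectations and summing, we find that $\sum_kR_k<\infty$ a.s.

Fix a realization for which this holds for every starting time and all starting points $e_1,\dots,e_m$. By (3), each of these trajectories converges, so every $\Phi_t$ exists. If $\{i,j\}$ is an edge, then $x_i(k)$ and $x_j(k)$ have the same limit, since otherwise $\sum_kR_k$ would diverge. The rows of $\Phi_t$ are therefore constant on each component.

Conversely, let $S$ be a component with $i\in S$ and $j\notin S$, and let $u$ be its indicator vector. The total flow across $S$ is finite, so the proof of Theorem 1 provides $t$ with $\|\Phi_tu-u\|_\infty<\frac12$. Then $[\Phi_tu]_i>\frac12>[\Phi_tu]_j$, and the two rows differ. ■

### C. The Second Borel-Cantelli Lemma

Following [1], take independent events $E_k$, and let the $2\times2$ matrix $W(k)$ equal $\frac12ee^T$ on $E_k$ and the identity otherwise. Theorem 4 applies with $\pi=\frac12e$ and $\gamma=\frac12$. The flow $W_{\{1\}}(k)$ is the indicator of $E_k$, so the implication (c) ⇒ (d) is the second Borel-Cantelli lemma.

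Touri and Nedić mention the risk that such a derivation is circular. With the present proof it is not: Sections III–VI use only the theorems of Fubini and Jensen together with monotone and bounded convergence.

## VIII. CONCLUSION

For independent models with weak feedback and a positive common steady state in expectation, the Infinite Flow Theorem reduces to one inequality for Gini's mean difference. The steady state makes this function nonincreasing in expectation, and weak feedback makes its decrease control the motion of the state. Trajectories thus converge almost surely, and infinite flow forces the coordinates of the limit to agree. The same inequality bounds the expected length of trajectories and recovers the extension in [4] to adapted models satisfying conditional versions of the two hypotheses.
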